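\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{\mathbf 1}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\Rate}{\mathcal R}

\title{Shallow Ground States of the Mean Field Lattice Gas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the concentration inequality of Scoppola and Troiani for the ground state energy $-m_NN$ of the mean field lattice gas can be improved. For Gaussian couplings we prove that $m_N$ has a large deviation rate at speed $N$, finite at every level $m>0$ and of quadratic order on both sides of the typical value. Near that value only the constant in the inequality can be improved. As $m\to0$, instead, the rate diverges like $\frac18\big(3\ln^2m/(2m)\big)^{2/3}$.

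This follows from an estimate of $\ln P(m_N\le m)$ that is uniform for small $m\ge0$ and asymptotically exact as $m\to0$ and $N\to\infty$. In particular, the Gaussian ground state is empty with probability $\exp\big(-\frac14N^{3/2}(\ln N+2+o(1))\big)$. We prove the corresponding estimate for bounded couplings when $m\ge N^{-3/2+\gamma}$, with $\gamma>0$ fixed. For $m\to0$, Gaussian and bounded couplings have the same logarithmic asymptotics exactly when $m\gg N^{-3/4}\sqrt{\ln N}$.
\end{abstract}

\section{Introduction}

We study rare realizations of the disorder for the lattice gas with Hamiltonian
\begin{equation}
H(\eta)=\frac1{\sqrt N}\sum_{i,j=1}^NJ_{ij}\eta_i\eta_j,\qquad\eta\in\{0,1\}^N .
\end{equation}
The $N^2$ couplings, including the diagonal ones, are i.i.d.\ with mean $0$ and variance $1$, and their law does not depend on $N$. Either they are Gaussian (the \emph{Gaussian case}), or $|J_{ij}|\le b$ for some $b$ (the \emph{bounded case}). Minimizing $H$ is a random instance of Unconstrained Binary Quadratic Programming. We write $\min_\eta H(\eta)=-m_NN$. The empty configuration has energy zero, so $m_N\ge0$.

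Scoppola and Troiani \cite{ST} considered the Gaussian case. They found numerically that $m_N\approx.42$, and they proved that
\begin{equation}\label{ST}
P\big(|m_N-E(m_N)|>z\big)\le e^{-CNz^2}.
\end{equation}
The convergence of $m_N$ to a constant $\bar m$ follows from the work of Panchenko \cite{Pan}. Isopi, Scoppola and Troiani \cite{IST} extended the concentration to other couplings and showed that the limit of $E(m_N)$ does not depend on their law. At fixed density, the model was analyzed with the replica method in \cite{EKPZ}.

The true size of the tails has been investigated mainly for spin systems. For $\pm1$ spins, Chen, Guionnet, Ko, Lacroix-A-Chez-Toine and Mourrat \cite{CGKLM} computed the rate of the event that the ground state is unusually deep. Without an external field, the opposite event is expected to have speed $N^2$, as Huang and Sellke \cite{HS} proved for spherical models. For the lattice gas, the published estimates of $P(m_N\le m)$ known to us are concentration bounds such as \eqref{ST}. They give $e^{-cN}$ even at $m=0$, and they come with no lower bound.

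In Section~\ref{sec:sharp} we prove matching upper and lower estimates of this probability for small $m$. In Section~\ref{sec:regimes} we deduce that, when $m=m(N)\to0$,
\begin{equation}\label{law}
-\ln P(m_N\le m)\sim\frac N8\left(\frac{3\ln^2m}{2m}\right)^{2/3}.
\end{equation}
In the bounded case \eqref{law} holds down to $m=N^{-3/2+\gamma}$, for every fixed $\gamma>0$. In the Gaussian case it holds for $m\gg N^{-3/4}\sqrt{\ln N}$. At that scale there is an explicit crossover, after which the exponent saturates:
\begin{equation}\label{empty}
-\ln P(m_N=0)=\tfrac14N^{3/2}\big(\ln N+2+o(1)\big).
\end{equation}
This locates the point of the lower tail at which universality breaks down.

The mechanism relies on the variables being $0$ or $1$. Adding $\mu$ to all the couplings, and a further $d$ to the diagonal ones, raises the energy of every configuration with $l$ particles by $(dl+\mu l^2)/\sqrt N$. A large $d$ is available only for unbounded couplings. The main work is to show that no other change of the disorder is substantially cheaper, even one tailored to the low energy configurations of the given sample. For this we show that those configurations can cover the pairs of sites almost uniformly. We also find that, in the regime \eqref{law}, a shallow ground state is caused by an atypical value of $H(\one)$, where $\one=(1,\dots,1)$. This is the variable on which \cite{ST} conditions to improve the annealed bound.

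In Section~\ref{sec:ldp} we return to \eqref{ST}. In the Gaussian case we prove that both tails have a finite rate $\Rate(m)$ at speed $N$, and that $\Rate(m)/(m-\bar m)^2$ decreases from $\infty$ to $1/2$ as $m$ goes from $0$ to $\infty$. Hence neither the speed $N$ nor the power $z^2$ in \eqref{ST} can be improved, on either side of $\bar m$. We do not obtain a closed formula for $\Rate$ at intermediate values of $m$.

Several ingredients have earlier sources. Second moment computations for extremal Gaussian submatrices appear in \cite{BDN}. The comparison with independent blocks in Section~\ref{sec:ldp} is a version of the argument of Guerra and Toninelli \cite{GT}, and interpolation was applied to large deviations of the Sherrington--Kirkpatrick model by Talagrand \cite{Tal07}. The use of Ehrhard's inequality for the lower tail of a convex function follows Paouris and Valettas \cite{PV}.

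\section{Sharp estimates of the probability of a shallow ground state}
\label{sec:sharp}

Set $\chi=1$ in the Gaussian case and $\chi=0$ in the bounded case. Define
\[
\phi(\alpha)=\sqrt{2\alpha^3\ln(e/\alpha)},\qquad
\Lambda_N(m)=\frac N2\max_{0<\alpha\le1}\frac{(\phi(\alpha)-m)_+^2}{\alpha^4+\chi\alpha^2/N}.
\]

\begin{theorem}\label{main}
Fix the law of the couplings and $0<\gamma<1/2$. There are $m_0>0$, $N_0$ and $C$ with the following property. Let $N\ge N_0$ and $0\le m\le m_0$, and in the bounded case assume also $m\ge N^{-3/2+\gamma}$. Then, with $\ell=\min\{\ln(1/m),\ln N\}$,
\[
\left|\frac{-\ln P(m_N\le m)}{\Lambda_N(m)}-1\right|\le C\left(\frac{\ln\ell}{\ell}\right)^2 .
\]
\end{theorem}

The proof occupies the rest of this section. Constants depend only on the law of the couplings and on $\gamma$. We take $m_0$ small and $N_0$ large whenever needed.

We use the Frobenius product and norm of matrices. Write $|\eta|=\sum_i\eta_i$ and
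\[
S(\eta)=\sqrt N\,H(\eta)=\langle J,\eta\eta^{\mathrm T}\rangle,\qquad T=mN^{3/2}.
\]
Let $\K$ be the set of matrices such that $S(\eta)\ge-T$ for all $\eta$. In the bounded case we also require the entries to lie in $[-b,b]$. The set $\K$ is closed and convex, and $P(\K)=P(m_N\le m)$. For real $l\in(0,N]$ put
\[
g(l)=\sqrt{2l^3\ln(eN/l)},\qquad\kappa(l)=\frac{l^4}{N^2}+\chi\frac{l^2}N .
\]
Then $\Lambda_N(m)=r^2/2$, where
\begin{equation}\label{r}
r=\max_{0<l\le N}\frac{g(l)-T}{\sqrt{\kappa(l)}} .
\end{equation}

We need some standard facts. The function $\psi(s)=\ln E(e^{sJ_{11}})$ satisfies, for $|s|\le1$,
\begin{equation}\label{psi}
\psi(s)=\tfrac12s^2+O(|s|^3),\qquad\psi'(s)=s+O(s^2),\qquad\psi''(s)=1+O(|s|).
\end{equation}
If $D$ denotes the relative entropy, then for any probability $\tilde P$ and any event $A$
\begin{equation}\label{ent}
\tilde P(A)\ln\frac1{P(A)}\le D(\tilde P|P)+\ln2 .
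\end{equation}
Finally, there is $c>0$ such that, for every matrix $V\neq0$, every closed convex set $A$ and every $s>0$,
\begin{align}
P\big(\langle J,V\rangle\ge s\|V\|\big)&\le e^{-cs^2},\label{hoef}\\
P(A)\,P\big(\operatorname{dist}(J,A)\ge s\big)&\le e^{-cs^2}.\label{tal}
\end{align}
The first bound is the Gaussian tail bound or Hoeffding's inequality. The second holds with $c=1/4$ in the Gaussian case and $c=1/(16b^2)$ in the bounded case \cite{Mau,Tal95}.

\subsection{The optimal number of particles}

\begin{lemma}\label{var}
The maximum in \eqref{r} is attained at some $l_*\in(0,N)$. With $k=\lceil l_*\rceil$ and $L=\ln(eN/k)$,
\begin{equation}\label{sizes}
g(l_*)\ge2T,\qquad k\ge N^{\gamma/2},\qquad L=\Theta(\ell),\qquad r=\Theta\big(N\sqrt{L/k}\big).
\end{equation}
Moreover there are $d,\mu\ge0$, with $d=0$ in the bounded case, such that
\begin{equation}\label{tangent}
Nd^2+N^2\mu^2=r^2,\qquad g(l)\le T+dl+\mu l^2\quad\text{for all }l\in(0,N].
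\end{equation}
\end{lemma}

\begin{proof}
Write $\lambda=l^2/N$ and
\[
p=\frac{lg'}g=\frac32-\frac1{2\ln(eN/l)}\in\Big[1,\frac32\Big),\qquad
\omega=\frac{l\kappa'}{2\kappa}=1+\frac\lambda{\lambda+\chi}\in(1,2].
\]
The derivative of the ratio in \eqref{r} has the sign of $pg-\omega(g-T)$. At $l=N$ the ratio is positive and its derivative is negative, provided $m_0<\sqrt2/3$. As $l\to0$ the ratio tends to $-\infty$ if $T>0$, and to $0$ if $T=0$ and $\chi=1$. Hence there is an interior maximizer $l_*$, and at this point
\begin{equation}\label{stat}
T=\Big(1-\frac p\omega\Big)g(l_*).
\end{equation}
In particular $g(l_*)\ge2T$ and $\omega\ge p$. In the rest of this proof $\lambda,p,\omega,\kappa$ are evaluated at $l_*$.

If $\lambda\ge3\chi$, then $\omega\ge7/4$ and $g(l_*)\le7T$. Therefore
\begin{equation}\label{alt}
\text{either}\quad2m\le\phi(l_*/N)\le7m,\qquad\text{or}\quad\chi=1\ \text{ and }\ \lambda<3 .
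\end{equation}
In both alternatives $l_*/N$ is as small as we wish, so $p\ge4/3$. In the Gaussian case $\omega\ge p$ then forces $\lambda\ge1/2$. In the bounded case $g(l_*)\ge T\ge N^\gamma$. In both cases we get $l_*\ge N^{\gamma/2}$ and $\lambda^2\le\kappa\le3\lambda^2$, so $r=\Theta(g(l_*)/\lambda)=\Theta(N\sqrt{L/k})$.

The first alternative in \eqref{alt} gives $L=\Theta(\ln(1/m))$, and we always have $L\le\ln(eN)$. The second gives $L=\Theta(\ln N)$ and $m\le N^{-1/2}$. Thus $L=\Theta(\ell)$, which completes \eqref{sizes}.

Now take
\[
d=\chi\,\frac r{\sqrt\kappa}\,\frac{l_*}N,\qquad\mu=\frac r{\sqrt\kappa}\,\frac{l_*^2}{N^2},\qquad\Pi(l)=T+dl+\mu l^2 .
\]
Then $Nd^2+N^2\mu^2=r^2$ and $\Pi(l_*)=T+r\sqrt\kappa=g(l_*)$. By \eqref{stat}, also $l_*\Pi'(l_*)=\omega r\sqrt\kappa=l_*g'(l_*)$. As functions of $\ln l$, the function $\ln\Pi$ is convex and $\ln g$ is concave. They are tangent at $l_*$, so $\Pi\ge g$ on $(0,N]$.
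\end{proof}

We keep this choice of $k$ and $L$, and we set
\[
\delta=\Big(\frac{\ln L}L\Big)^2 .
\]
We have to prove that $-\ln P(\K)=\frac12r^2(1+O(\delta))$. By \eqref{sizes}, $L$ is as large as we wish, and every fixed power of $L$ is negligible compared with every fixed positive power of $k$. Moreover
\begin{equation}\label{small}
k/N=e^{1-L},\qquad\sqrt N/r=O(e^{-L/2}),\qquad r/N=O(N^{-\gamma/5}).
\end{equation}

\subsection{The lower estimate}

By \eqref{ent} it is enough to find a law $\tilde P$ with $\tilde P(\K)\ge1-\delta$ and $D(\tilde P|P)\le\frac12r^2(1+O(\delta))$. Write $L_l=\ln(eN/l)$ and recall that $\binom Nl\le e^{lL_l}$.

\emph{Gaussian case.} Let $\tilde P$ be the law of $J+V$, where $V=(d+L)\,\mathrm{Id}+\mu\one\one^{\mathrm T}$. By \eqref{tangent} and \eqref{small},
\[
\|V\|\le r\sqrt{1+N^{-1/2}}+L\sqrt N=r(1+O(\delta)),
\]
and $D(\tilde P|P)=\|V\|^2/2$. If $|\eta|=l\ge1$, then under $\tilde P$ the variable $S(\eta)$ has variance $l^2$ and mean at least $g(l)-T+Ll$. Therefore
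\[
\tilde P(\K^c)\le\sum_{l=1}^Ne^{lL_l}e^{-\frac12(\sqrt{2lL_l}+L)^2}\le\sum_{l\ge1}e^{-L\sqrt{2l}}\le\delta .
\]

\emph{Bounded case.} Here $\mu=r/N$. Put $\mu'=(1+\delta)^2\mu$. Then
\begin{equation}\label{slack}
(1+\delta)g(l)\le T+\mu'l^2\qquad(0<l\le N).
\end{equation}
If $(1+\delta)l\le N$, this follows from \eqref{tangent} at the point $(1+\delta)l$, because $g(l)/l$ is nondecreasing. Otherwise $\mu'l^2\ge rN\ge3N^{3/2}\ge(1+\delta)g(l)$.

Let $\tilde P$ be obtained by tilting each coupling with the factor $e^{sJ_{ij}-\psi(s)}$, where $\psi'(s)=\mu'$. By \eqref{psi} and \eqref{small},
\[
D(\tilde P|P)=N^2\big(s\psi'(s)-\psi(s)\big)=\tfrac12r^2(1+O(\delta)).
\]
If $|\eta|=l\le\sqrt{T/b}$, then $S(\eta)\ge-T$ always. For larger $l$, the parameter $\sigma=g(l)/l^2$ is bounded by a negative power of $N$, since $T\ge N^\gamma$. The exponential Markov inequality with parameter $\sigma$, together with \eqref{slack}, gives
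\[
\ln\tilde P\big(S(\eta)<-T\big)\le-(1+\delta)\sigma g(l)+\tfrac12l^2\sigma^2\big(1+O(s+\sigma)\big)\le-(1+\delta)lL_l .
\]
Thus $\tilde P(\K^c)\le Ne^{-\delta\sqrt{T/b}}\le\delta$.

In both cases we have proved that $-\ln P(\K)\le\frac12r^2(1+O(\delta))$.

\subsection{Overlaps of low energy configurations}

From now on $\lambda=k^2/N$ and $\kappa=\kappa(k)=\lambda^2+\chi\lambda$. Set
\[
\theta=\frac{20\ln^2L}L,\qquad\beta=\sqrt{\frac{2(L-\theta)}k},\qquad t=\beta k^2=g(l_*)(1+O(\delta)).
\]
To each $\eta$ with $|\eta|=k$ we give the weight
\[
w(\eta)=e^{-\beta S(\eta)-k^2\psi(-\beta)}\;1_{\{|S(\eta)+t|\le tL^{-10}\}} .
\]
Since $\beta t=2k(L-\theta)$ and $\beta\le L^{-14}$, \eqref{psi} gives
\begin{equation}\label{wmax}
w(\eta)\le e^{k(L-\theta)+O(kL^{-9})}\le e^{kL}\le e^N .
\end{equation}
Put $q(j)=j(j-1)+\chi j$. With sums over configurations of $k$ particles, define
\[
Z=\sum_\eta w(\eta),\qquad Q=\sum_{\eta,\tau}w(\eta)w(\tau)\,q(\eta\cdot\tau).
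\]
For two independent uniform configurations, the mean of $q(\eta\cdot\tau)$ is close to $\kappa$. The next lemma shows that the weights hardly increase it.

\begin{lemma}\label{overlap}
There is $C_1\ge1$ such that $E(Q)\le(1+C_1L^{-6})\,\kappa\,E(Z^2)$. Moreover $E(Z^2)\ge\frac12\binom Nk^2$.
\end{lemma}

\begin{proof}
Let $p_j=\binom kj\binom{N-k}{k-j}/\binom Nk$, and let $\pi_j=E(w(\eta)w(\tau))$ for a pair with $\eta\cdot\tau=j$. Then
\[
E(Z^2)=\binom Nk^2\sum_jp_j\pi_j,\qquad E(Q)=\binom Nk^2\sum_jq(j)p_j\pi_j .
\]
We split the sums at $j_1=\lfloor kL^{-7}\rfloor$.

\emph{Case 1: $j\le j_1$.} Without the two indicators, $w(\eta)w(\tau)$ has mean $e^{hj^2}$, where
\[
h=\psi(-2\beta)-2\psi(-\beta)\in[0,3L/k].
\]
Tilt the disorder by this untruncated product. The couplings remain independent, and each of $S(\eta)$, $S(\tau)$ has variance $O(k^2)$ and mean
\[
(k^2-j^2)\psi'(-\beta)+j^2\psi'(-2\beta)=-t\big(1+O(L^{-14})\big).
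\]
By Chebyshev's inequality, each indicator vanishes with tilted probability $O(L^{19}/k)$. Hence
\begin{equation}\label{smallj}
(1-L^{-6})e^{hj^2}\le\pi_j\le e^{hj^2}.
\end{equation}
Disjoint configurations have independent weights, so $E(Z^2)\ge E(Z)^2=\binom Nk^2\pi_0\ge\frac12\binom Nk^2$.

We have
\[
\frac{p_{j+1}}{p_j}=\frac{(k-j)^2}{(j+1)(N-2k+j+1)} .
\]
Thus $a_j=p_je^{hj^2}$ satisfies $(j+1)a_{j+1}\le\lambda'a_j$ for $j<j_1$, where
\[
\lambda'=\frac{k^2e^{2hj_1}}{N-2k}=\lambda\big(1+O(L^{-6})\big).
\]
Summing over $j\le j_1$ we get $\sum ja_j\le\lambda'\sum a_j$ and $\sum j(j-1)a_j\le\lambda'^2\sum a_j$. By \eqref{smallj},
\begin{equation}\label{case1}
\sum_{j\le j_1}q(j)p_j\pi_j\le\big(1+O(L^{-6})\big)\,\kappa\sum_{j\le j_1}p_j\pi_j .
\end{equation}

\emph{Case 2: $j>j_1$.} Put $x=j/k\ge L^{-7}$. The variable $S(\eta)+S(\tau)$ has variance $2k^2(1+x^2)$, and it is a sum of at most $2k^2$ couplings with coefficients $1$ or $2$. The exponential Markov inequality with parameter $\beta/(1+x^2)$ gives
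\[
\ln P\big(S(\eta)+S(\tau)\le-2t(1-L^{-10})\big)\le-\frac{2k(L-\theta)}{1+x^2}+O(kL^{-9}).
\]
Combining this with the first bound in \eqref{wmax}, we obtain
\[
\frac1k\ln\pi_j\le(L-\theta)\frac{2x^2}{1+x^2}+O(L^{-9}).
\]
A union bound over the $j$-subsets of the occupied sites of $\eta$ gives $p_j\le\binom kj^2/\binom Nj$. Let $I(x)=-x\ln x-(1-x)\ln(1-x)$. From $\binom kj\le e^{kI(x)}$, $\binom Nj\ge(N-k)^j/j!$ and $j!\le ej(j/e)^j$ we get
\[
\frac1k\ln p_j\le2I(x)+x\ln x-xL+O(L^{-9}).
\]
Adding the two estimates gives $\frac1k\ln(p_j\pi_j)\le xf(x)+O(L^{-9})$, where
\[
f(x)=\ln\frac1x+\frac{2(1-x)}x\ln\frac1{1-x}-\theta-(L-\theta)\frac{(1-x)^2}{1+x^2}.
\]
If $L^{-7}\le x\le1/2$, then $f(x)\le7\ln L+2-L/16\le-1$. If $x=1-y\ge1/2$, we use $y\ln(1/y)\le y\ln L+1/L$ and find
\[
f(x)\le(2+4\ln L)y+\frac4L-\frac{Ly^2}4-\theta\le\frac{(2+4\ln L)^2+4}L-\theta\le-\frac1L .
\]
Thus $xf(x)\le-L^{-8}$ throughout, and
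\[
\sum_{j>j_1}q(j)p_j\pi_j\le k^3e^{-kL^{-8}/2}\le N^{-3}.
\]
Since $\kappa\ge N^{-2}$ and $\sum_jp_j\pi_j\ge1/2$, this bound and \eqref{case1} prove the lemma.
\end{proof}

Let $\varepsilon=C_1L^{-6}$, and let $\B$ be the event $Q<(1+2\varepsilon)\kappa Z^2$. On this event $Z>0$. Lemma~\ref{overlap} and \eqref{wmax} give
\[
\frac{\varepsilon\kappa}2\binom Nk^2\le E\big((1+2\varepsilon)\kappa Z^2-Q\big)\le2\kappa\binom Nk^2e^{2N}P(\B),
\]
and therefore
\begin{equation}\label{PB}
P(\B)\ge2e^{-3N}.
\end{equation}
This weak bound suffices because $r^2$ is much larger than $N$. In particular we never need $E(Z^2)$ to be comparable with $E(Z)^2$.

\subsection{The upper estimate}

For a realization $G\in\B$ of the disorder, with its weights $w$, define
\[
X=\frac1Z\sum_\eta w(\eta)\,\eta\eta^{\mathrm T}.
\]
Let $Y$ be $X$ with its diagonal multiplied by $\chi$. Then $\|Y\|^2=Q/Z^2\le(1+2\varepsilon)\kappa$.

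The off-diagonal entries of $Y$ add up to $k(k-1)$, and the diagonal ones to $\chi k$. Hence the orthogonal projection of $Y$ onto the span of $\mathrm{Id}$ and $\one\one^{\mathrm T}$ is the deterministic matrix
\[
\bar Y_{ij}=\frac{k(k-1)}{N(N-1)}\quad(i\ne j),\qquad\bar Y_{ii}=\chi\frac kN .
\]
It satisfies $(1-2/k)\kappa\le\|\bar Y\|^2\le\kappa$. By Pythagoras' theorem,
\begin{equation}\label{flat}
\|Y-\bar Y\|=O(L^{-3})\sqrt\kappa .
\end{equation}

Let $U=\bar Y/\|\bar Y\|$ and $\B'=\{G\in\B:\langle G,U\rangle\ge-\delta r\}$. By \eqref{hoef}, \eqref{small} and \eqref{PB},
\[
P(\B')\ge2e^{-3N}-e^{-c\delta^2r^2}\ge e^{-3N}.
\]

Take $G\in\B'$ and $J\in\K$. The matrix $X$ is a convex combination of matrices $\eta\eta^{\mathrm T}$ with $\langle G,\eta\eta^{\mathrm T}\rangle\le-t(1-L^{-10})$. Thus
\[
\langle J-G,X\rangle\ge t(1-L^{-10})-T .
\]
In the Gaussian case $Y=X$. In the bounded case, replacing $X$ by $Y$ changes the left side by at most $2bk=O(\delta t)$. Recall that $t=g(l_*)(1+O(\delta))$ and $g(l_*)\ge2T$. Since $g(l_*)-T=r\sqrt\kappa\,(1+O(1/k))$, there is $C_2>0$ such that
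\begin{equation}\label{sep}
\langle J-G,Y\rangle\ge(1-C_2\delta)\,r\sqrt\kappa .
\end{equation}

Now consider the closed convex set
\[
\K'=\big\{J\in\K:\langle J,U\rangle\le(1-(C_2+2)\delta)\,r\big\}.
\]
For $J\in\K'$ and $G\in\B'$ we have $\langle J-G,\bar Y\rangle\le(1-(C_2+1)\delta)r\sqrt\kappa$. Subtracting this from \eqref{sep} gives
\[
\langle J-G,Y-\bar Y\rangle\ge\delta r\sqrt\kappa .
\]
Since $\delta L^3=L\ln^2L$, \eqref{flat} implies $\|J-G\|\ge Lr$. So every point of $\B'$ is at distance at least $Lr$ from $\K'$, and \eqref{tal} yields
\begin{equation}\label{Kprime}
P(\K')\le e^{3N-cL^2r^2}\le e^{-r^2}.
\end{equation}

It remains to bound the tail of a single linear statistic. For $0\le y\le2r$,
\begin{equation}\label{lin}
P\big(\langle J,U\rangle\ge y\big)\le e^{-\frac12y^2(1-\delta)}.
\end{equation}
This is immediate in the Gaussian case. In the bounded case the entries of $U$ are $O(1/N)$, so $\sum_{i,j}\psi(yU_{ij})=\frac12y^2(1+O(r/N))$, and \eqref{lin} follows from \eqref{small}.

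Applying \eqref{lin} to $\K\setminus\K'$ and adding \eqref{Kprime}, we obtain $-\ln P(\K)\ge\frac12r^2(1-O(\delta))$. Together with the lower estimate, this proves Theorem~\ref{main}.\qed

\section{Behavior of the tail in the different regimes}
\label{sec:regimes}

\begin{corollary}\label{regimes}
Let $N\to\infty$ and $0\le m=m(N)\to0$. Put $y_N=mN^{3/4}/\sqrt{\ln N}$.
\begin{enumerate}
\item[(a)] In the Gaussian case assume $y_N\to\infty$. In the bounded case assume $m\ge N^{-3/2+\gamma}$ for some fixed $\gamma>0$. Then \eqref{law} holds. Moreover, conditionally on $m_N\le m$, the ratio $H(\one)/\sqrt{2N\Lambda_N(m)}$ tends to $1$ in probability.
\item[(b)] If $y_N\to y\in(0,\infty)$, then
\[
-\ln P(m_N\le m)\sim c_\chi(y)\,N^{3/2}\ln N,\qquad c_\chi(y)=\max_{x>0}\frac{(x^{3/2}-y)_+^2}{2(x^4+\chi x^2)}.
\]
\item[(c)] In the Gaussian case \eqref{empty} holds, and its error term is $O((\ln\ln N)^2/\ln N)$.
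\item[(d)] The values of $\ln P(m_N\le m)$ for the Gaussian law and for a given bounded law are asymptotically equivalent if and only if $y_N\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), (b) and (c), Theorem~\ref{main} applies with $\ell\to\infty$. We evaluate $\Lambda_N(m)$ with the notation of Lemma~\ref{var}.

(a) In the Gaussian case, $g(l_*)\ge2T$ forces $l_*^2/N\to\infty$. So in both cases $\omega\to2$ and $p\to3/2$. With $\alpha=l_*/N$, equation \eqref{stat} gives $\phi(\alpha)\sim4m$. Hence $\ln(e/\alpha)\sim\frac23\ln(1/m)$ and $\alpha^3\sim12m^2/\ln(1/m)$. Substituting into $\Lambda_N(m)\sim9Nm^2/(2\alpha^4)$ gives \eqref{law}.

Since $P(\K)=e^{-(1+o(1))r^2/2}$, the bounds \eqref{Kprime} and \eqref{lin} show that $\langle J,U\rangle/r\to1$ in probability, conditionally on $\K$. Let $U_0=\one\one^{\mathrm T}/N$. As $\kappa(k)\sim k^4/N^2$, we have $\langle U,U_0\rangle\to1$, that is, $\|U-U_0\|\to0$. By \eqref{hoef}, for every fixed $\zeta>0$ the event $|\langle J,U-U_0\rangle|\ge\zeta r$ has probability $o(P(\K))$. The claim follows because $H(\one)=\sqrt N\langle J,U_0\rangle$.

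(b) By \eqref{alt}, and by the bound $l_*^2\ge N/2$ in the Gaussian case, $l_*/\sqrt N$ stays in a compact subset of $(0,\infty)$. Uniformly for $x$ in such sets,
\[
g(x\sqrt N)\sim x^{3/2}N^{3/4}\sqrt{\ln N},\qquad\kappa(x\sqrt N)=x^4+\chi x^2 .
\]
Since $T\sim yN^{3/4}\sqrt{\ln N}$, the claim follows from \eqref{r}.

(c) For $T=0$, \eqref{stat} reads $p=\omega$. This gives $x=l_*/\sqrt N=1+O(1/\ln N)$, so
\[
\Lambda_N(0)=N^{3/2}\frac x{1+x^2}\Big(1+\frac12\ln N-\ln x\Big)=\frac{N^{3/2}}4\Big(\ln N+2+O\Big(\frac1{\ln N}\Big)\Big).
\]
Now apply Theorem~\ref{main} with $\ell=\ln N$.

(d) If $y_N\to\infty$, use (a). Otherwise pass to a subsequence with $y_N\to y<\infty$. If $y>0$, use (b) and $c_1(y)<c_0(y)$. If $y=0$, the Gaussian exponent is $O(N^{3/2}\ln N)$ by (c) and monotonicity in $m$. The bounded exponent is of larger order, by (b), monotonicity, and the fact that $c_0(y')=9\cdot2^{-19/3}(y')^{-2/3}$ diverges as $y'\to0$.
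\end{proof}

\section{Large fluctuations of the minimum energy per particle}
\label{sec:ldp}

In this section the couplings are Gaussian.

\begin{theorem}\label{ldp}
There is a concave, strictly increasing function $u:(0,\infty)\to\mathbb R$, with a unique zero $\bar m$, such that $\Rate=u^2/2$ satisfies
\begin{align*}
\lim_{N\to\infty}-\frac1N\ln P(m_N\le m)&=\Rate(m)\qquad(0<m\le\bar m),\\
\lim_{N\to\infty}-\frac1N\ln P(m_N>m)&=\Rate(m)\qquad(m\ge\bar m).
\end{align*}
The ratio $\Rate(m)/(m-\bar m)^2$ is nonincreasing on $(0,\infty)\setminus\{\bar m\}$ and tends to $1/2$ as $m\to\infty$. As $m\to0$,
\begin{equation}\label{blow}
\Rate(m)\sim\frac18\left(\frac{3\ln^2m}{2m}\right)^{2/3}.
\end{equation}
\end{theorem}

\emph{Proof.} For $0\le l\le N$ let $F_l(J)=-\frac1N\min_{|\eta|=l}H(\eta)$, so that $m_N=\max_lF_l$. These functions of $J$ are convex and $N^{-1/2}$-Lipschitz. Let $\Phi$ be the standard normal distribution function, and put
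\[
u_N(m)=N^{-1/2}\,\Phi^{-1}\big(P(m_N\le m)\big).
\]
Ehrhard's inequality \cite{Ehr} states that, for convex sets $A,B$ and $s\in[0,1]$,
\[
\Phi^{-1}\big(P(sA+(1-s)B)\big)\ge s\,\Phi^{-1}(P(A))+(1-s)\,\Phi^{-1}(P(B)).
\]
Hence $u_N$ is concave. By the Gaussian isoperimetric inequality \cite{Led}, passing from a set to its $s$-neighborhood increases $\Phi^{-1}\circ P$ by at least $s$. Also $m_N\ge-H(\one)/N$, a centered Gaussian variable of variance $1/N$. These two facts give
\begin{equation}\label{slope}
u_N(m+z)\ge u_N(m)+z\quad(z\ge0),\qquad u_N(m)\le m .
\end{equation}
By Theorem~\ref{main} and monotonicity, $u_N(m)$ is bounded below in $N$ for every $m>0$. Being concave and locally bounded, the functions $u_N$ are relatively compact for locally uniform convergence on $(0,\infty)$. To show that they have only one limit point, we compare systems of different sizes.

\begin{lemma}\label{blocks}
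Let $J^1,\dots,J^n$ be independent copies of the $N\times N$ disorder, and let $y>0$. Then $P(m_{nN}\le y)\le P(\mathcal E)$, where
\[
\mathcal E=\Big\{\frac1n\sum_{a=1}^nF_l(J^a)\le y\ \text{ for all }l=0,\dots,N\Big\}.
\]
\end{lemma}

\begin{proof}
Consider only the configurations $\eta=(\eta^1,\dots,\eta^n)$ of $nN$ sites whose blocks all contain the same number of particles. For two of them put $j_a=\eta^a\cdot\tau^a$. The Hamiltonian of the whole system has covariance $(\sum_aj_a)^2/(nN)$. The sum of the $n$ independent block Hamiltonians has covariance $\sum_aj_a^2/N$.

The first covariance is at most the second, with equality when $\eta=\tau$. By Slepian's inequality \cite{Sle}, the first process is at most as likely as the second to be everywhere at least $-ynN$. For the first process this event contains $\{m_{nN}\le y\}$, and for the second it is $\mathcal E$.
\end{proof}

Let $u$ and $v$ be limits of $u_N$ and $u_{N'}$ along two subsequences. Fix $x,\zeta>0$ and put $y=x+\zeta$, $n=\lfloor N'/N\rfloor$. Leaving $N'-nN$ sites empty shows that $m_{N'}\ge(nN/N')^{3/2}m_{nN}$. Hence, for fixed $N$ and large $N'$,
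\begin{equation}\label{comp}
P(m_{N'}\le x)\le P(\mathcal E).
\end{equation}
Below we divide by $N$, let $N'\to\infty$, and then let $N\to\infty$, always along the two subsequences. We use that $-\frac1N\ln\Phi(\sqrt Ns_N)\to s_-^2/2$ when $s_N\to s$, where $s_\pm=\max\{\pm s,0\}$.

\emph{The upper tail.} For some $l$ we have $P(F_l>y)\ge P(m_N>y)/(N+1)$. The event $\mathcal E$ fails if $F_l(J^a)>y$ for all $a$. So \eqref{comp} gives
\[
-\frac1n\ln P(m_{N'}>x)\le-\ln P(m_N>y)+\ln(N+1).
\]
In the limit, $v(x)_+\le u(x+\zeta)_+$.

\emph{The lower tail.} Here all the values of $l$ must be controlled together. Let $\nu$ be the law of $J^1$ conditioned on $\mathcal E$. By exchangeability of the blocks, $E_\nu(F_l)\le y$ for every $l$. By superadditivity of the relative entropy with respect to a product measure,
\[
nD(\nu|P)\le-\ln P(\mathcal E).
\]
The set $\mathcal E$ is convex, and marginals of log-concave functions are log-concave \cite{Pre}. Therefore $\nu$ has a log-concave density with respect to the Gaussian measure $P$. Such a measure is the image of $P$ under a $1$-Lipschitz map \cite{Caf}, so Gaussian concentration holds for $\nu$. A union bound over $l$ gives
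\[
\nu(m_N\le y+\zeta)\ge1-(N+1)e^{-N\zeta^2/2}.
\]
By \eqref{ent} and \eqref{comp},
\[
-\big(1-(N+1)e^{-N\zeta^2/2}\big)\ln P(m_N\le y+\zeta)\le-\frac1n\ln P(m_{N'}\le x)+\ln2 .
\]
In the limit, $u(x+2\zeta)_-\le v(x)_-$.

Letting $\zeta\to0$ in the two inequalities gives $v\le u$. By symmetry $u=v$, so $u_N$ converges to a concave function $u$. By \eqref{slope}, $u$ is strictly increasing and $u(m)/m\to1$ as $m\to\infty$.

For fixed $m\le m_0$, letting $N\to\infty$ in Theorem~\ref{main} gives
\[
u(m)_-^2=\left(1+O\Big(\Big(\frac{\ln\ln(1/m)}{\ln(1/m)}\Big)^2\Big)\right)\max_{0<\alpha\le1}\frac{(\phi(\alpha)-m)_+^2}{\alpha^4}.
\]
So $u$ is negative near $0$, and the computation in Corollary~\ref{regimes}(a) yields \eqref{blow}. It follows that $u$ has a unique zero $\bar m$, and the two limits in the statement follow from $u_N\to u$. Finally, $u(m)/(m-\bar m)$ is positive, nonincreasing by concavity, and tends to $1$ as $m\to\infty$. This completes the proof of Theorem~\ref{ldp}.\qed

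In particular $m_N\to\bar m$ almost surely, and $E(m_N)\to\bar m$ by \eqref{ST}. With $C'=4\Rate(\bar m/2)/\bar m^2$, the theorem gives
\[
\tfrac12z^2\le\Rate(\bar m\pm z)\le C'z^2\qquad(0<z\le\bar m/2).
\]
For each fixed $z$ in this range, each of the two tails in \eqref{ST} is therefore at least $e^{-(C'+o(1))Nz^2}$. Letting $z\to\infty$ in Theorem~\ref{ldp} shows that no constant $C>1/2$ makes \eqref{ST} valid for all $z$.

\end{document}
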